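\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Em}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gen}{\mathcal{L}}
\newcommand{\emp}{\widehat{\mathcal{L}}}
\newcommand{\post}{\hat\rho}

\title{\LARGE\bf A Short Proof of the PAC-Bayesian Bounds\\ for Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the PAC-Bayesian bound of Shalaeva, Fakhrizadeh Esfahani, Germain and Petreczky for Gaussian linear regression. The proof computes the expectation of one cosine in two ways. It treats independent and dependent inputs together, and it needs no matrix square root, diagonalization or determinant. We also show that two hypotheses which the original argument uses implicitly cannot be dropped, and we explain what this means for ARX models.
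\end{abstract}

\section{Introduction}

A predictor that fits its training data well may still perform badly on new data. The PAC-Bayesian theory, which goes back to McAllester~\cite{mcallester}, controls this gap on average over a distribution of predictors. To apply it to a given learning problem, one has to estimate an exponential moment of the empirical loss.

For linear regression with Gaussian data and squared loss, such an estimate was given by Germain et al.~\cite{germain}. Shalaeva et al.~\cite{shalaeva} sharpened it and extended it to dependent inputs. They first compute the moment in the i.i.d.\ case from the chi-squared law. They then reduce the dependent case to that computation by whitening the vector of prediction errors.

In this paper, we show that the errors need not be decorrelated at all. We take their inner product with an auxiliary Gaussian vector and average its cosine. Averaging first over the auxiliary vector gives the required moment. Averaging first over the data bounds it by a product of one-dimensional integrals. This proves both theorems of~\cite{shalaeva} at once, with no loss in the constants (Section~\ref{sec:bounds}). Section~\ref{sec:series}, which the proof does not use, discusses the hypotheses and the application to time series.

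The auxiliary Gaussian vector is a classical device, whose sources are given in Section~\ref{sec:related}. Our contribution is its use for this theorem.

\section{PAC-Bayesian Learning}

The training set consists of $n$ identically distributed, possibly dependent, pairs $(X_i,Y_i)\in\R^d\times\R$ with finite second moments. We identify the predictor $x\mapsto w\cdot x$ with its weight vector $w\in\R^d$. Its \emph{generalization loss} and \emph{empirical loss} are
\[
\gen(w)=\E\,(Y_1-w\cdot X_1)^2,
\qquad
\emp(w)=\frac1n\sum_{i=1}^n (Y_i-w\cdot X_i)^2 .
\]
The symbols $\Prob$ and $\E$ refer to the data and to auxiliary random variables, while $\Em$ denotes an average over predictors. All norms are Euclidean.

\paragraph{PAC-Bayes.}
A \emph{prior} $\pi$ is a distribution on $\R^d$ that does not depend on the data. A \emph{posterior} $\post$ may depend on the data. We set $\KL(\post\|\pi)=\Em_{w\sim\post}\ln\frac{d\post}{d\pi}(w)$ if $\post\ll\pi$, and $\KL(\post\|\pi)=\infty$ otherwise. As in~\cite{germain,shalaeva}, the starting point is the following standard inequality.

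\begin{thm}[Alquier et al.~\cite{alquier}]\label{thm:general}
Fix a prior $\pi$, $\delta\in(0,1]$ and $\lambda>0$. With probability at least $1-\delta$, every posterior $\post$ satisfies
\[
\Em_{w\sim\post}\,\gen(w)\le \Em_{w\sim\post}\,\emp(w)
+\frac1\lambda\Big[\KL(\post\|\pi)+\ln\frac1\delta+\Psi(\lambda,n)\Big],
\]
where $\Psi(\lambda,n)=\ln\Em_{w\sim\pi}\,\E\, e^{\lambda(\gen(w)-\emp(w))}$.
\end{thm}

It follows from the inequalities of Markov and Jensen; the proof is recalled in Appendix~\ref{app:general}. The task is therefore to bound $\Psi$.

\section{Bounds for Bayesian Linear Regression}\label{sec:bounds}

\begin{assumption}\label{ass}~
\begin{description}
\item[(a)] The inputs $X_1,\dots,X_n$ are jointly Gaussian, and each has law $\N(0,Q_x)$.
\item[(b)] The labels are $Y_i=w^*\cdot X_i+\varepsilon_i$, where $\varepsilon_1,\dots,\varepsilon_n$ are i.i.d.\ $\N(0,\sigma^2)$ and the noise sequence is independent of the input sequence.
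\end{description}
\end{assumption}

This is the setting of the proofs in~\cite{shalaeva}. Joint Gaussianity and the independence of noise and inputs are not listed among the assumptions there. They are used to assert that the error vector is Gaussian and to compute its covariance, and the theorem is false if either one is dropped (Appendix~\ref{app:examples}).

Let $\rho_n\ge0$ be the smallest eigenvalue of the covariance matrix of $(X_1,\dots,X_n)\in\R^{nd}$. In other words, $\rho_n$ is the largest constant such that
\begin{equation}\label{eq:rho}
\E\Big(\sum_{i=1}^n a_i\cdot X_i\Big)^2\ \ge\ \rho_n\sum_{i=1}^n\|a_i\|^2
\qquad\text{for all }a_1,\dots,a_n\in\R^d .
\end{equation}
Define
\[
v_w=(w^*-w)^TQ_x(w^*-w)+\sigma^2,
\qquad
\rho_{n,w}=\rho_n\|w^*-w\|^2+\sigma^2 ,
\]
and note that $\gen(w)=v_w$.

\subsection{Previous theorem}

The next statement combines the theorem of \cite[Section~4.2]{shalaeva} with its i.i.d.\ case \cite[Section~3.2]{shalaeva}. The original also assumes $\rho_n>0$, which will not be needed.

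\begin{thm}[Shalaeva et al.~\cite{shalaeva}]\label{thm:main}
Let Assumption~\ref{ass} hold, and fix a prior $\pi$, $\delta\in(0,1]$ and $\lambda>0$. With probability at least $1-\delta$, every posterior $\post$ satisfies
\begin{equation}\label{eq:bound}
\Em_{w\sim\post}\,\gen(w)\le \Em_{w\sim\post}\,\emp(w)
+\frac1\lambda\Big[\KL(\post\|\pi)+\ln\frac1\delta+\hat\Psi(\lambda,n)\Big],
\end{equation}
where
\begin{align}
\hat\Psi(\lambda,n)
&=\ln\Em_{w\sim\pi}\,\frac{\exp(\lambda v_w)}{(1+2\lambda\rho_{n,w}/n)^{n/2}}
\label{eq:psi1}\\
&\le\ln\Em_{w\sim\pi}\exp\Big(\frac{2\lambda^2v_w\rho_{n,w}}{n}+\lambda(v_w-\rho_{n,w})\Big).
\label{eq:psi2}
\end{align}
If the inputs are i.i.d.\ $\N(0,\sigma_x^2I)$, then $\rho_{n,w}=v_w$ and $\hat\Psi(\lambda,n)=\Psi(\lambda,n)$.
\end{thm}

\subsection{Simplified proof}

We use two formulas for a centered \emph{scalar} Gaussian variable $V$ of variance $s\ge0$:
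\begin{equation}\label{eq:scalar}
\E\cos V=e^{-s/2},
\qquad\qquad
\E\,e^{-rV^2/2}=(1+rs)^{-1/2}\quad(r\ge0).
\end{equation}
The first is the Gaussian characteristic function. The second expresses that a Gaussian density integrates to one.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $w$, write $r=\rho_{n,w}$, and let $Z\in\R^n$ be the vector of errors $Z_i=Y_i-w\cdot X_i$. For fixed $g\in\R^n$, the variable
\[
g\cdot Z=\sum_{i=1}^n g_i(w^*-w)\cdot X_i+\sum_{i=1}^n g_i\varepsilon_i
\]
is a sum of two independent centered Gaussians. By Eq.~\eqref{eq:rho}, its variance satisfies
\begin{equation}\label{eq:var}
\E\,(g\cdot Z)^2\ \ge\ \rho_n\|w^*-w\|^2\|g\|^2+\sigma^2\|g\|^2\ =\ r\|g\|^2 .
\end{equation}

Let $G\in\R^n$ have i.i.d.\ $\N(0,2\lambda/n)$ entries, independent of the data. Given $Z$, the variable $G\cdot Z$ is a centered Gaussian of variance $\frac{2\lambda}{n}\|Z\|^2=2\lambda\emp(w)$. Given $G$, it is a centered Gaussian of variance at least $r\|G\|^2$. Hence Eq.~\eqref{eq:scalar} gives
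\begin{equation}\label{eq:key}
\boxed{\ \E\,e^{-\lambda\emp(w)}\ =\ \E\cos(G\cdot Z)\ \le\ \E\,e^{-r\|G\|^2/2}\ =\ \Big(1+\frac{2\lambda r}{n}\Big)^{-n/2}.\ }
\end{equation}
Multiplying by $e^{\lambda v_w}$ and averaging over $\pi$ shows that $\Psi\le\hat\Psi$, so Theorem~\ref{thm:general} yields Eq.~\eqref{eq:bound}. For i.i.d.\ $\N(0,\sigma_x^2I)$ inputs we have $\rho_n=\sigma_x^2$ and $r=v_w$. Equality then holds in Eq.~\eqref{eq:var}, hence in Eq.~\eqref{eq:key}, and $\Psi=\hat\Psi$.

Finally, $\ln(1+x)\ge x-x^2/2$ for $x\ge0$, so
\begin{equation}\label{eq:relax}
\lambda v_w-\frac n2\ln\Big(1+\frac{2\lambda r}{n}\Big)\ \le\ \frac{\lambda^2r^2}{n}+\lambda(v_w-r).
\end{equation}
Taking $g=(1,0,\dots,0)$ in Eq.~\eqref{eq:var} gives $r\le v_w$, and Eq.~\eqref{eq:psi2} follows.
\end{proof}

\begin{remark}[The constant]
By Eq.~\eqref{eq:relax}, the factor $2v_w\rho_{n,w}$ in Eq.~\eqref{eq:psi2} can be replaced by $\rho_{n,w}^2$, which is at most half as large.
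\end{remark}

\subsection{Proofs comparison}

For i.i.d.\ inputs alone, the argument of~\cite{shalaeva} is already a direct computation. The simplification concerns the general theorem. There, the original proof writes the covariance matrix $Q$ of $Z$ as a block matrix product plus a noise term, and bounds its smallest eigenvalue. It then forms the whitened vector $S=Q^{-1/2}Z$, compares $\|Z\|^2$ with $\|S\|^2$, shows that the entries of $S$ are independent, and applies the chi-squared moment generating function. Of these steps, we retain only the eigenvalue bound, as Eq.~\eqref{eq:var}, and one scalar integral. The independence needed to factor the expectation is supplied by $G$, which has it by construction.

Two other routes start from standard results. One uses the formula $\E e^{-t\|Z\|^2}=\det(I+2tQ)^{-1/2}$ for $t\ge0$ \cite{mathai}, and then bounds the determinant. This formula rests on a diagonalization or an $n$-dimensional change of variables. The other compares $Z$ with $\N(0,rI)$ through Anderson's inequality~\cite{anderson}, whose proof uses the Brunn--Minkowski inequality. Both place the multivariate work inside the quoted result. Eq.~\eqref{eq:key} uses only the law of $g\cdot Z$, for one $g$ at a time.

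For the same reason, the argument applies in cases where whitening does not produce independent entries. Eq.~\eqref{eq:key} needs only $\E\cos(g\cdot Z)\le e^{-r\|g\|^2/2}$. This bound survives the addition of an arbitrary independent random vector to $Z$, since the characteristic function is then multiplied by a factor of modulus at most one.

\section{Extension to Time Series}\label{sec:series}

\subsection{The learning problem for ARX models}

Theorem~\ref{thm:main} allows any correlation among the Gaussian inputs, but it does not allow the noise to enter later inputs. Such feedback occurs in the application proposed in~\cite{shalaeva}, the ARX model
\[
y_t=\sum_{j=1}^k a_jy_{t-j}+\sum_{j=1}^k b_ju_{t-j}+\varepsilon_t .
\]
Here $(y_t,u_t)$ is a centered stationary Gaussian process, and $\varepsilon_t\sim\N(0,\sigma^2)$ is independent of $(y_s,u_s)_{s<t}$. The associated regression problem has
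\[
Y_i=y_i,\qquad X_i=(y_{i-1},\dots,y_{i-k},u_{i-1},\dots,u_{i-k}).
\]
The covariance formula for $Z$ in~\cite{shalaeva} omits the terms $\E[\varepsilon_iX_j]$ with $j>i$, which do not vanish in this model. Indeed, Eq.~\eqref{eq:bound} can fail for $k=1$, even though $\rho_n>0$ (Appendix~\ref{app:examples}).

If $k\ge2$ and $n\ge2$, then $X_1$ and $X_2$ share a coordinate. Thus $\rho_n=0$, and these models are excluded by the hypothesis $\rho_n>0$ of~\cite{shalaeva}. We show next that the bound holds for them nevertheless.

\subsection{A PAC-Bayesian bound with feedback}

\begin{prop}\label{prop:arx}
For an ARX model as above, of any order, Eqs.~\eqref{eq:bound}--\eqref{eq:psi2} hold with $\rho_n$ replaced by $0$, that is, with $\rho_{n,w}$ replaced by $\sigma^2$.
\end{prop}

\begin{proof}
We use the cosine one coordinate at a time. For fixed $m\in\R$,
\[
\E\,e^{-\frac\lambda n(m+\varepsilon_i)^2}
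=\E\cos(G_im+G_i\varepsilon_i)
=\E\big[\cos(G_im)\,e^{-\sigma^2G_i^2/2}\big]
\le\Big(1+\frac{2\lambda\sigma^2}{n}\Big)^{-1/2},
\]
where the sine term vanishes because $\varepsilon_i$ is symmetric. Conditionally on $(y_s,u_s)_{s<i}$, the errors $Z_1,\dots,Z_{i-1}$ are fixed, and $Z_i=m+\varepsilon_i$ with $m=(w^*-w)\cdot X_i$ fixed. Conditioning in this way for $i=n,n-1,\dots,1$ gives $\E e^{-\lambda\emp(w)}\le(1+2\lambda\sigma^2/n)^{-n/2}$. Since $\varepsilon_i$ is independent of $X_i$, we still have $\gen(w)=v_w\ge\sigma^2$. Now apply Theorem~\ref{thm:general}, and Eq.~\eqref{eq:relax} with $r=\sigma^2$.
\end{proof}

\subsection{Related works}\label{sec:related}

The first equality of Eq.~\eqref{eq:key} is known in physics as the Hubbard--Stratonovich transformation~\cite{hubbard}. Exchanging the two averages is Parseval's relation for characteristic functions \cite[Section~XV.3]{feller}. The closest argument we know in learning theory is that of Hsu, Kakade and Zhang~\cite{hsu}. They introduce an independent Gaussian vector, with a real exponential in place of the cosine, to bound the upper tail of a quadratic form in a subgaussian vector. The inequality between the two ends of Eq.~\eqref{eq:key} is itself classical, being a consequence of either~\cite{anderson} or~\cite{mathai}.

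Guo et al.~\cite{guo} extend the i.i.d.\ bound of~\cite{shalaeva} to vector-valued labels, through an eigendecomposition of the error covariance. They also give an integrability condition on the prior under which the complexity term tends to zero. Eringis et al.~\cite{eringis} extend the approach of~\cite{shalaeva} to autonomous linear state-space models. Petreczky et al.~\cite{petreczky} obtain convergent bounds for state-space models with inputs and sub-Gaussian noise. Their bounds have a different form, and rely on truncation and on concentration for weakly dependent processes.

\section{Conclusion}

The bounds of Shalaeva et al.\ for independent and for dependent Gaussian inputs both follow from one variance estimate and one exchange of expectations. Applied to one coordinate at a time, the same identity gives a valid bound for ARX models, in which $\rho_n$ is replaced by zero.

\appendix
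\section{Mathematical details}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

This is the usual change of measure argument. We may assume $\Psi<\infty$. Put $\phi(w)=\lambda(\gen(w)-\emp(w))$ and $\xi=\Em_{w\sim\pi}\,e^{\phi(w)}$. By Tonelli's theorem $\E\xi=e^{\Psi}$, so Markov's inequality gives $\xi\le e^\Psi/\delta$ with probability at least $1-\delta$.

Fix an outcome in this event and a posterior $\post$. We may assume that $\KL(\post\|\pi)$ and $\Em_{\post}\,\emp$ are finite, since otherwise there is nothing to prove. With $h=d\post/d\pi$, Jensen's inequality gives
\[
\Em_{\post}\,\phi-\KL(\post\|\pi)
=\Em_{\post}\ln\frac{e^\phi}{h}
\le\ln\Em_{\post}\,\frac{e^\phi}{h}
\le\ln\xi
\le\Psi+\ln\frac1\delta .
\]
Dividing by $\lambda$ and rearranging proves the claim.\qed

\subsection{The two implicit hypotheses cannot be dropped}\label{app:examples}

Both examples below satisfy the assumptions as literally written in~\cite{shalaeva}: each $X_i$ has law $\N(0,Q_x)$ with $Q_x$ positive definite, the noise is i.i.d.\ Gaussian, and $\rho_n>0$. In both, $w^*=0$, $\sigma=1$, and the joint covariance matrix of the inputs is the identity. We take $\pi=\post$ to be the point mass at a unit vector $w$. Then $\gen(w)=v_w=\rho_{n,w}=2$, and Eq.~\eqref{eq:bound} reads
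\begin{equation}\label{eq:point}
\lambda\,\emp(w)\ \ge\ \frac n2\ln\Big(1+\frac{4\lambda}{n}\Big)+\ln\delta .
\end{equation}

\paragraph{Inputs that are not jointly Gaussian.}
Let $d=1$, $w=1$ and $X_i=s_iA$, where $A\sim\N(0,1)$, the $s_i$ are uniform random signs, and $A$, the signs and the noise variables are all independent. By the law of large numbers, $\emp(w)\to A^2+1$ almost surely. Take $\lambda=\sqrt n$ and $\delta=1/2$. The lower bound that Eq.~\eqref{eq:point} imposes on $\emp(w)$ tends to $2$. Its probability therefore tends to $\Prob(A^2>1)<1/3$, which is less than $1-\delta$.

\paragraph{Noise that enters later inputs.}
Take the ARX model with $k=1$ and $a_1=b_1=0$, where $u_t$ is a standard Gaussian white noise independent of the sequence $\varepsilon_t$. Then $X_i=(\varepsilon_{i-1},u_{i-1})$, and all variables are jointly Gaussian. For $w=(1,0)$ the errors are $Z_i=\varepsilon_i-\varepsilon_{i-1}$. Their covariance matrix is tridiagonal with entries $-1,2,-1$. Its determinant satisfies $D_n=2D_{n-1}-D_{n-2}$ with $D_0=1$ and $D_1=2$, so $D_n=n+1$.

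Let $n=8$ and $\delta=e^4(1+\lambda/2)^{-4}$, which lies in $(0,1)$ for large $\lambda$. Then Eq.~\eqref{eq:point} fails exactly when $\|Z\|^2<32/\lambda$. This ball in $\R^8$ has volume $\frac{\pi^4}{24}(32/\lambda)^4$, where $\pi$ now denotes the usual constant. The density of $Z$ is continuous and equals $\frac13(2\pi)^{-4}$ at the origin. Hence
\[
\lim_{\lambda\to\infty}\frac{\Prob\big(\|Z\|^2<32/\lambda\big)}{\delta}
=\frac{16^4/72}{16\,e^4}
=\frac{512}{9e^4}>1,
\]
because $e^4<55$. For large $\lambda$, the bound thus fails with probability greater than $\delta$.

\end{document}
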